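# A Tight Tradeoff Between Disclosure and Offline Regret in D2D Trajectory Design with an Equally Fast Peer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a pedestrian must reveal about its route so that a device-to-device (D2D) partner can follow it with small offline regret. Both walk in the Euclidean plane for $T$ slots with unit speed limit, starting at distance $D\in[1,T^{1/4}]$. The peer may send $b$ bits in advance. For the squared-distance loss and a user who sees the peer's current location and has no prescribed endpoint, the minimax offline regret is $\Theta(\min\{D^2T,\,T^3/b^4\})$, for all $b$ up to a small constant times $T$.

If $D$ is fixed and the peer commutes to a public destination straight ahead, with a fixed excess delay $0<\delta<D$, there is instead a sharp threshold at
$$b^\star=\frac{2}{\ln 2}\sqrt{\frac{T}{D-\delta}}.$$
With $(1-\varepsilon)b^\star$ bits the regret is $\Omega(T)$, even with $O(\sqrt T)$ slots of lookahead. With $(1+\varepsilon)b^\star$ bits it is $e^{-\Omega(\sqrt T)}$, with no lookahead. The lower bound also holds, with the same $b^\star$, for the signal-strength, SNR and capacity utilities.

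## I. Introduction

Two pedestrians who share a D2D link get a better rate by staying close. Planning for this is easy when their routes are known, but a route is private information. Bedi, Rajawat and Coupechoux [1] therefore let a speed-limited user plan online, and compared it with a user who knows the peer's whole path. For online gradient descent (OGD) they stated an offline regret bound of $O(\sqrt{TS_T^\star})$, where $S_T^\star$ is the squared path length of the offline optimum.

When the optimum covers a distance proportional to $T$, as it does on a commute, $S_T^\star$ is of order $T$ and this bound is linear. This paper asks whether a better algorithm can remove the linear loss, and how much privacy must be given up to do so.

Two contributions are made, both for equal speed limits in the Euclidean plane:

- **(a)** For the squared loss and a free endpoint, the minimax regret is determined up to absolute constants as a function of the number of disclosed bits (Theorem 1).
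- **(b)** For a commuting peer who starts too far ahead to be caught, the number of bits needed to beat the linear bound under the squared loss is determined with its exact leading constant (Theorem 2). Below this number, no scheme improves the order of the bound in [1]. Just above it, the regret is exponentially small in $\sqrt T$.

### A. Related work and contributions

The closest work is that of Nutalapati et al. [2]. They extend [1] to noisy gradients and obtain $O(\sqrt{TS_T^\star})$ regret when the current loss is seen before moving. Their linear lower bound [2, Remark 3] uses a scalar target chosen after the user has moved. The speed limit plays no role in that example, and its regret disappears once the current target is visible. The linear lower bound of Theorem 2 survives $O(\sqrt T)$ slots of lookahead, public destinations, and any message below the threshold.

Hard movement limits also appear in online optimization with ramp constraints [3] and in the mobile server problem [4]. The lower bounds in [4] use requests that move faster than the server. For a client that is no faster, [4] gives a constant competitive ratio, with movement included in the cost. Patel [5] proves linear regret when the learner's movement budget is a small fraction of the comparator's path length. Here the user, the benchmark and the peer all have the same limit.

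Several ideas are borrowed:

- Reducing a lower bound on advice to sequential guessing is standard [6].
- Lemma 3 is a rate-distortion converse for prediction, in the spirit of [7].
- The principle that exponential instability must be paid for in bits comes from data-rate theorems [8]. Rate-limited previews of disturbances are studied in [9].
- Algorithm 1 is the classical shooting method. Its use of one finely rounded quantity, decoded with the help of past samples, parallels Pradhan's feedforward source code [10].

The limits in [7]–[10] are rates per slot, whereas the threshold here has rate zero. The new work lies in finding the worst-case instability that the speed constraint creates, and in realizing it with a peer who obeys the same constraint.

**Notations.** All norms are Euclidean. For a sequence $x$, $\Delta x_t=x_t-x_{t-1}$. The coordinates of $x_t\in\mathbb R^2$ are $x_{t,1}$ and $x_{t,2}$. The projection onto the unit disc is $P$. Positive constants $c,C$ may change from line to line.

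## II. Problem formulation

The unit of length is the distance walked in one slot. The peer follows a path with $y_0=(D,0)$ and $\|\Delta y_t\|\le1$. Throughout, $1\le D\le T^{1/4}$. The user's problem is
$$\min_x\ J(x):=-\sum_{t=1}^TU(\|x_t-y_t\|)\qquad\text{s.t.}\quad x_0=0,\quad\|\Delta x_t\|\le1. \tag{1}$$
Unless stated otherwise, $U(r)=-r^2$.

Problem (1) is called the *free-end* problem. It is the regret benchmark of [1], with leading path $y$. The *fixed-end* problem adds the destination constraint of [1],
$$x_T=(T-\delta_1,0), \tag{2}$$
where $\delta_1>0$ is the user's excess delay. In either problem, the offline regret is $J(x)$ minus the optimal value.

A *scheme with $b$ bits and lookahead $W$* works as follows. The peer knows its own path and, before the walk, sends a message $M$ that takes at most $2^b$ values. The user chooses $x_t$ from $M$ and $y_0,\dots,y_{t+W-1}$, and must satisfy the constraints exactly. The protocol of [1] has $b=W=0$. With $W=1$ the user sees the peer's current location before moving.

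Schemes may be randomized, and the path is fixed before the random seeds are drawn. The lower bounds use only that the message and seeds together have mutual information at most $b$ bits with the path. They therefore also cover long or noisy messages with that much leakage.

## III. Offline solution

Let $x^\star$ solve the free-end problem, and define
$$z_t=y_t-x_t^\star,\qquad p_t=\sum_{s=t}^Tz_s .$$
The gradient of $J$ with respect to the step $\Delta x_t$ is $-2p_t$ at the optimum, and the steps range over a product of discs. Hence
$$\langle p_t,\Delta x_t^\star\rangle=\|p_t\|,\qquad p_{t+1}=p_t-z_t. \tag{3}$$
In particular, $\Delta x_t^\star=p_t/\|p_t\|$ whenever $p_t\ne0$.

Copying the peer's steps costs $D^2T$. By Cauchy–Schwarz,
$$\|p_t\|\le\sum_{s=1}^T\|z_s\|\le DT. \tag{4}$$
Equality of the two speed limits also gives a lower bound on the multiplier $p_t$.

**Lemma 1.** *If $\|z_t\|\ge r$ for $1\le t\le n$, then $\|p_t\|\ge r(n+1-t)$ for $1\le t\le n$.*

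The proofs of Lemmas 1 and 2 are in Appendix A.

## IV. Online algorithms and their limits

While the multiplier is nonzero, (3) can be run forward from $p_1$ using only past locations of the peer. This suggests sending an approximation of $p_1$.

> **Algorithm 1 (multiplier shooting).** Given $\hat p_1$ and $\rho_1\ge\dots\ge\rho_n>0$, set $\hat x_0=0$. For $t=1,\dots,n$:
> 1. Move to $\hat x_t=\hat x_{t-1}+P(\hat p_t/\rho_t)$.
> 2. Observe $y_t$ and set $\hat p_{t+1}=\hat p_t-(y_t-\hat x_t)$.

Every run obeys the speed limit. If $\rho_t\le\|p_t\|$ for $t\le n$, the run started at $p_1$ reproduces $x^\star$. The next lemma controls rounding errors.

**Lemma 2.** *Two runs with the same $y$ and $\rho$ satisfy, for $1\le s\le t\le n$,*
$$\|\hat x_t-\hat x_t'\|\le\Big(\|\hat p_s-\hat p_s'\|+\sqrt{\rho_s}\,\|\hat x_{s-1}-\hat x_{s-1}'\|\Big)\exp\Big(\sum_{i=s}^t\rho_i^{-1/2}\Big).$$

### A. General problem and the associated bounds

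Let $\mathcal R_W(b)$ be the minimax expected regret of the free-end problem with squared loss, over all admissible peer paths. The first main result is proved in Appendix C.

**Theorem 1.** *There are absolute constants $c_0,T_0>0$ such that, for $T\ge T_0$, $1\le D\le T^{1/4}$ and $0\le b\le c_0T$,*
$$\mathcal R_1(b)=\Theta\Big(\min\Big\{D^2T,\frac{T^3}{b^4}\Big\}\Big),\qquad \mathcal R_0(b)=\Theta\Big(T+\min\Big\{D^2T,\frac{T^3}{b^4}\Big\}\Big).$$
*The implied constants are absolute, and deterministic schemes attain the upper bounds.*

Thus, for fixed $D$ and $W=1$, sublinear regret is possible exactly when $b/\sqrt T\to\infty$. Bounded regret is possible exactly when $b=\Omega(T^{3/4})$.

The value $D^2T$ is achieved by the OGD update of [1] with learning parameter $2D$:
$$x_{t+1}=x_t+(y_t-x_t)/D. \tag{5}$$
Indeed, $\|y_t-x_t\|\le D$ by induction, so (5) is feasible and its total loss is at most $D^2T$. OGD is therefore order-optimal among all schemes with $W\le1$ and $O(\sqrt{T/D})$ bits.

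The Euclidean speed limit matters. If both pedestrians have the same Manhattan speed limit, a rotation by $45^\circ$ splits (1) into two scalar problems. With $W=1$, walking toward the peer in each coordinate then gives the smallest possible distance at every slot, so the regret is zero.

### B. D2D commuting problem

Now suppose that the peer's destination is public and lies straight ahead, and that the peer has excess delay $\delta$:
$$y_T=(T+d,0),\qquad d:=D-\delta>0. \tag{6}$$
Only the way the peer spends this delay is private. The second main result is proved in Appendix D.

**Theorem 2.** *Fix $D\ge1$, $\delta\in(0,D)$ and $\varepsilon\in(0,1)$. Consider either the free-end problem or the fixed-end problem with a fixed $\delta_1>0$. Restrict the peer to paths satisfying (6), and let $b^\star=\frac2{\ln2}\sqrt{T/d}$. As $T\to\infty$:*

*(a) Let $U:(0,\infty)\to\mathbb R$ be non-increasing and continuously differentiable near $d$, with $U'(d)<0$. Every scheme with $b\le(1-\varepsilon)b^\star$ and $W=O(\sqrt T)$ has worst-case expected regret $\Omega(T)$.*

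*(b) For $U(r)=-r^2$, a deterministic scheme with $b\le(1+\varepsilon)b^\star$ and $W=0$ has regret $e^{-\Omega(\sqrt T)}$ on every such path.*

Part (a) covers the squared loss and the signal-strength, SNR and capacity utilities of [1]. For the free-end problem with squared loss, (6) forces $\|z_t\|\ge d$. Lemma 1 and (3) then give $S_T^\star=T$, so the lower bound has exactly the order $\sqrt{TS_T^\star}$.

The constant has a simple informal explanation. A sideways step $u$ at slot $t$ loses about $u^2/2$ of forward progress, which is never recovered. It therefore costs about $d(T-t)u^2$. With this stiffness, errors in the optimality equations grow at rate $(d(T-t))^{-1/2}$ per slot. The rates sum to $2\sqrt{T/d}$ nats, which is $b^\star$ bits.

## V. Conclusion and open problems

For an equally fast peer and a fixed initial distance, the linear offline regret of OGD cannot be removed without disclosing at least on the order of $\sqrt T$ bits. With the current location visible, further disclosure reduces the free-end squared-loss regret as $T^3/b^4$. For the commuting peers of Theorem 2, it collapses at an explicit threshold.

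Three questions remain open: the leading constant in Theorem 1, the width of the transition in Theorem 2, and whether $(1+o(1))b^\star$ bits also suffice for utilities other than the squared loss.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By (3) and the peer's speed limit,
$$\langle p_t,\Delta z_t\rangle=\langle p_t,\Delta y_t\rangle-\|p_t\|\le0.$$
Put $c_t=\langle p_{t+1},z_t\rangle$. Then $c_T=0$ and
$$c_{t-1}\ge\langle p_t,z_t\rangle=c_t+\|z_t\|^2.$$
Hence $c_t\ge r^2(n-t)$ for $t\le n$, and
$$\|p_t\|^2=\|p_{t+1}\|^2+2c_t+\|z_t\|^2\ge\|p_{t+1}\|^2+r^2\big(2(n-t)+1\big).$$
Summing from $t$ to $n$ proves the claim. ∎

**Proof of Lemma 2.** Let $A_t=\|\hat p_t-\hat p_t'\|$ and $X_t=\|\hat x_t-\hat x_t'\|$. Since $P$ is nonexpansive,
$$X_t\le X_{t-1}+A_t/\rho_t,\qquad A_{t+1}\le A_t+X_t.$$
Define $k_t>0$ by $k_t(k_t+1)=\rho_t$, and set $k_{n+1}=0$. This sequence is non-increasing, and $k_t\le\sqrt{\rho_t}$. For $V_t=A_t+k_tX_{t-1}$ we obtain
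$$\max\{X_t,V_{t+1}\}\le A_t+(1+k_t)X_t\le(1+1/k_t)V_t.$$
Iterate, using $\ln(1+1/k)\le1/\sqrt{k(k+1)}$. ∎

## Appendix B. A hard distribution of peer paths

**Lemma 3.** *Let $\theta_1,\dots,\theta_N$ be independent and uniform on $[-1,1]$, and let $I(M;\theta)\le b$ bits. If each $\hat\theta_j$ is a function of $(M,\theta_1,\dots,\theta_{j-1})$, then*
$$\frac1N\sum_j\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac2{\pi e}\,4^{-b/N}.$$

*Proof.* Let $V$ be the left side, and let $\mathrm{Ent}$ denote differential entropy in bits. The chain rule, the Gaussian maximum-entropy bound and Jensen's inequality give
$$N-b\le\sum_j\mathrm{Ent}(\theta_j\mid M,\theta_{<j})\le\frac N2\log_2(2\pi eV).\qquad∎$$

In applications of Lemma 3, the random seeds are included in $M$.

**Proposition 1.** *For each $\eta\in(0,1/10]$ there are $c,C>0$ with the following property. Suppose that $\min\{T,dT\}\ge C$ and $(1+\eta)d\le D$, and put $\Lambda=2\sqrt{T/d}$. There is a random peer path with $y_T=(T+d,0)$ on which every scheme with*
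$$W\le\sqrt{dT}/\eta,\qquad b\ln2\le(1-4\eta)\Lambda$$
*has expected regret at least $cd^2T$ in the free-end problem with squared loss.*

*Proof.* The construction uses a small amplitude $\sigma>0$. Constants in the proof depend on $\eta$ but not on $\sigma$. We choose $\sigma$ after these constants, and then take $T$ and $dT$ large.

Set
$$a_t=d(T+1-t),\qquad h=\lceil\sqrt{dT}/\eta\rceil.$$
Then $d\le h\le CT^{5/8}$ and $a_t\le h^2$ for $t\ge1$. On the interval $\mathcal I=[\eta T/2,(1-\eta^2/2)T]$ we also have $a_t\ge ch^2$.

For scalar sequences with $m_0=0$, define
$$(\mathcal Lm)_t=m_t+a_t\Delta m_t-a_{t+1}\Delta m_{t+1},\qquad1\le t\le T.$$
The last term is absent at $t=T$. Since $a_t=a_{t+1}+d$,
$$\begin{aligned}(\mathcal Lm)_t&=m_t+d\Delta m_t-a_{t+1}\Delta^2m_{t+1},\\ \Delta(\mathcal Lm)_t&=\Delta m_t+2d\Delta^2m_t-a_{t+1}\Delta^3m_{t+1}.\end{aligned} \tag{7}$$

**Step 1: a growing solution.** Let $\phi_0=0$, $\phi_1=1$, and $(\mathcal L\phi)_t=0$ for $t<T$. Equivalently,
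$$a_{t+1}\Delta\phi_{t+1}=a_t\Delta\phi_t+\phi_t=a_1+\sum_{s\le t}\phi_s. \tag{8}$$
Both $\phi$ and $\Delta\phi$ increase, so $\phi_t\ge t$. We claim that
$$\phi_t\ge(1+a_t^{-1/2})\,\phi_{t-1}. \tag{9}$$
This is clear at $t=1$. If it holds at $t$, then $\Delta\phi_t\ge\phi_t/(1+\sqrt{a_t})$. Thus (8) gives
$$a_{t+1}\Delta\phi_{t+1}\ge\Big(1+\frac{a_t}{1+\sqrt{a_t}}\Big)\phi_t\ge\sqrt{a_{t+1}}\,\phi_t,$$
which is (9) at $t+1$.

By (9), $\sum_{s\le t}\phi_s\le(1+h)\phi_t$. For $t\ge h$ we also have $a_1\le h\phi_t$. Hence (8) yields
$$\phi_{t+1}\le(1+C/h)\,\phi_t\qquad(t\in\mathcal I). \tag{10}$$

Put $t_0=\lceil\eta T\rceil$, and let $t_j$ be the first slot at which $\phi$ reaches $e^K\phi_{t_{j-1}}$. Keep those $t_1,\dots,t_N$ that are at most $(1-\eta^2)T$. Here $K\ge2/\eta$ is a constant, chosen by (10) so large that $t_j-t_{j-1}\ge4h$.

Also by (10), $\phi_{t_j}\le e^{K+1}\phi_{t_{j-1}}$. Together with (9), this gives
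$$(N+1)(K+1)\ge\sum_{t_0<t\le(1-\eta^2)T}\ln(1+a_t^{-1/2})\ge(1-2\eta)\Lambda.$$
The last inequality holds because the sum is asymptotic to $(\sqrt{1-\eta}-\eta)\Lambda$ as $T,dT\to\infty$. Since $\Lambda\ge2T^{3/8}$, it follows that $NK\ge(1-3\eta)\Lambda$. Consequently
$$b\ln2\le(1-\eta)NK,\qquad Nh\ge cT. \tag{11}$$

**Step 2: the peer.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. With $\theta_j$ as in Lemma 3, define
$$\chi^j_t=\zeta\Big(\frac{t-t_j}h\Big)\frac{\phi_t}{\phi_{t_j}},\qquad\mu=\sigma d\sum_{j=1}^N\theta_j\chi^j,\qquad w=\mathcal L\mu,\qquad w_0=0.$$
Because $\mathcal L\phi=0$ before slot $T$, the sequence $\mathcal L\chi^j$ is supported on $[t_j,t_j+h]$. Thus $\theta_j$ affects $\mu$ before slot $t_j$, but does not affect $w$ before that slot.

On $[t_j-2h,t_j+2h]$, monotonicity and (10) give $c\le\phi_t/\phi_{t_j}\le C$ and $\Delta\phi_t\le C\phi_{t_j}/h$. Applying (7) to $\phi$ extends this to $|\Delta^k\phi_t|\le C\phi_{t_j}h^{-k}$ for $k\le3$. By the product rule, $|\Delta^k\chi^j_t|\le Ch^{-k}$ there. Applying (7) to $\chi^j$ now gives
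$$|\mathcal L\chi^j|\le C,\qquad|\Delta\mathcal L\chi^j|\le C/h.$$

To bound $\mu$ at a slot $t$, let $i\ge1$ be the least index with $t\le t_i+h$. If there is none, then $\mu_t=\Delta\mu_t=0$. Otherwise the terms with $j<i$ vanish at $t-1$ and $t$. For $j\ge i$, monotonicity of $\phi$ and $\Delta\phi$ gives
$$|\chi_t^j|+h|\Delta\chi_t^j|\le Ce^{-K(j-i)}.$$
Altogether, for a constant $C_0$,
$$|\mu_t|,|w_t|\le C_0\sigma d,\qquad(\Delta\mu_t)^2,(\Delta w_t)^2\le\beta:=C_0\sigma^2d/T. \tag{12}$$

Take $C_0\sigma^2\le\eta$ and let the peer follow
$$y_t=(t+g_t,\;w_t),\qquad g_t=\max\{D-t,\ d+\beta(T-t)\}.$$
Its endpoints are $(D,0)$ and $(T+d,0)$. Since $-1\le\Delta g_t\le-\beta$, we have $\|\Delta y_t\|^2\le(1-\beta)^2+\beta\le1$. The path is therefore admissible, and its first coordinate is deterministic.

**Step 3: reduction to a quadratic form.** Write a feasible trajectory as $x_t=(t-\xi_t,m_t)$. The speed limit gives $\Delta\xi_t\ge(\Delta m_t)^2/2$. Since $g_t\ge d$,
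$$\|x_t-y_t\|^2\ge g_t^2+Q_t(m),\qquad Q_t(m):=d\sum_{s\le t}(\Delta m_s)^2+(m_t-w_t)^2. \tag{13}$$
The sum
$$Q(m):=\sum_tQ_t(m)=\sum_t\big[a_t(\Delta m_t)^2+(m_t-w_t)^2\big]$$
has gradient $2(\mathcal Lm-w)$, which vanishes at $\mu$. Hence
$$Q(m)\ge Q(\mu)+\sum_t(m_t-\mu_t)^2. \tag{14}$$

As a comparator, take $x^\circ_t=(t-\xi_t^\circ,\mu_t)$ with $\Delta\xi_t^\circ=1-\sqrt{1-(\Delta\mu_t)^2}$. It is feasible and satisfies $2\Delta\xi_t^\circ\le(\Delta\mu_t)^2+\beta^2$ and $\xi_t^\circ\le\beta t$. For $t\ge D$ we have $g_t-d\le\beta T$, so
$$\begin{aligned}\|x_t^\circ-y_t\|^2-g_t^2-Q_t(\mu)&\le2(g_t-d)\xi_t^\circ+d\beta^2T+(\xi_t^\circ)^2\\&\le C\sigma^4d^2.\end{aligned} \tag{15}$$
The slots $t<D$ add at most a further $2\beta D^3\le2C_0\sigma^2d$ in total. This is at most $C\sigma^4d^2T$ once $\sigma^2dT\ge1$. Combining (13)–(15),
$$\text{regret}\ \ge\ \sum_t(m_t-\mu_t)^2-C\sigma^4d^2T. \tag{16}$$

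**Step 4: the user cannot predict $\mu$.** Fix an integer $k\in[h,2h)$ and consider the slots $t=t_j-k$. As $W\le h$, the user has seen the peer only at slots before $t_j$. Therefore
$$\hat\theta_j:=\frac{m_t\,\phi_{t_j}}{\sigma d\,\phi_t}$$
is a function of $(M,\theta_{<j})$. By Lemma 3 and (11), the root mean square of $\hat\theta_j-\theta_j$, taken over $j$ and the randomness, is at least
$$\sqrt{2/(\pi e)}\;e^{-(1-\eta)K}\ge3e^{-K}.$$

At the same slot, the cutoffs with index below $j$ equal $0$ and the others equal $1$. Hence
$$\Big|\frac{\mu_t\,\phi_{t_j}}{\sigma d\,\phi_t}-\theta_j\Big|\le\sum_{i>j}\frac{\phi_{t_j}}{\phi_{t_i}}\le2e^{-K}.$$
The triangle inequality in $L^2$ and the bound $\phi_t/\phi_{t_j}\ge c$ give
$$\sum_j\mathbb E(m_{t_j-k}-\mu_{t_j-k})^2\ge c\sigma^2d^2N.$$
The slots $t_j-k$ are distinct for distinct pairs $(j,k)$. Summing over $k$ and using (11),
$$\mathbb E\sum_t(m_t-\mu_t)^2\ge c\sigma^2d^2T. \tag{17}$$
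For small $\sigma$, (16) and (17) prove the proposition. ∎

Note that (17) holds for every scalar sequence $m$ that the user can compute online.

## Appendix C. Proof of Theorem 1

**Lower bounds.** Apply Proposition 1 with $\eta=1/10$ and $d=\min\{D/2,T/b^2\}$. Then $b\le\Lambda/2$, and $dT\ge\min\{T/2,c_0^{-2}\}$ is large when $c_0$ is small. This gives regret $\Omega(\min\{D^2T,T^3/b^4\})$ for $W\le1$.

For $W=0$, consider also the path $y_t=(D,\theta_t/2)$ for $t\ge1$. An offline user can walk to $(D,0)$ and then coincide with the peer, at total cost $O(D^3)=O(T^{3/4})$. By Lemma 3 with $N=T$, every scheme with $b\le T$ has expected loss $\Omega(T)$. This gives the additional term $T$.

**Upper bounds.** Put $r=64T/b^2$. If $r\ge D$, use (5). Otherwise $1/T\le r<D$ and $b\ge8T^{3/8}$.

Let $n\in\{0,\dots,T\}$ be maximal such that $\|z_t\|\ge r$ for $1\le t\le n$. The peer sends $n$, and sends $p_1$ to accuracy $(r^2/D)e^{-2\sqrt{T/r}}$. By (4), the number of bits needed is
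$$\frac{4\sqrt{T/r}}{\ln2}+O(\log T)=\frac b{2\ln2}+O(\log T)\le b.$$

The user runs Algorithm 1 with $\rho_t=r(n+1-t)$, for which $\sum_t\rho_t^{-1/2}\le2\sqrt{T/r}$. By Lemmas 1 and 2,
$$\|\hat x_t-x_t^\star\|\le r^2/D\le r\qquad(t\le n).$$
By (4), these slots contribute at most $3r^2T$ to the regret.

If $n<T$, then $\|z_{n+1}\|<r$, and so $\|y_{n+1}-\hat x_n\|\le1+2r$. From then on, the user moves as close as it can to the last observed location of the peer. By induction, its distance from the peer is at most $2r$ when $W=1$, and at most $2r+2$ when $W=0$. The regret is $O(r^2T)$ in the first case and $O(r^2T+T)$ in the second. ∎

## Appendix D. Proof of Theorem 2

Here constants may also depend on $D,\delta,\delta_1$ and $U$. Write $\Lambda=2\sqrt{T/d}=b^\star\ln2$.

### Part (a)

Use the construction of Appendix B, with $\eta$ small enough for the hypotheses of Proposition 1. Put $H(s)=-U(\sqrt s)$ and rescale so that $H'(d^2)=1$. Below, $o_\sigma(1)$ tends to zero with $\sigma$, uniformly in $T$.

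Since $H$ is controlled only near $d^2$, we truncate the user's lateral coordinate $m$. First clip it to $[-C_0\sigma d,C_0\sigma d]$. By (12), this increases no $Q_t$. Then freeze the clipped sequence just before its cumulative squared increments first exceed $\sigma d$. The result $\bar m$ is computable online.

At every slot, $Q_t(\bar m)\le\sigma d^2+C\sigma^2d^2$. Before freezing, $Q_t(\bar m)\le Q_t(m)$. Afterwards, $Q_t(m)\ge\sigma d^2$. Thus
$$Q_t(\bar m)\le(1+C\sigma)\min\{Q_t(m),\sigma d^2\}.$$
For $t\ge D$ we have $g_t^2=d^2+O(\sigma^2)$. By (13), monotonicity of $H$ and continuity of $H'$,
$$J(x)\ge\sum_tH(g_t^2)+(1-o_\sigma(1))\,Q(\bar m)-O(1).$$
The $O(1)$ term accounts for the slots $t<D$.

By (12), $Q_t(\mu)\le C\sigma^2$. Hence (15) gives
$$J(x^\circ)\le\sum_tH(g_t^2)+Q(\mu)+o_\sigma(1)\,\sigma^2T+O(1).$$
Applying (14) and (17) to $\bar m$ yields
$$\mathbb E[J(x)-J(x^\circ)]\ge(c-o_\sigma(1))\,\sigma^2T-O(1).$$
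This is $\Omega(T)$ for a small fixed $\sigma$.

For the fixed-end problem, also require $\beta T=C_0\sigma^2d\le\delta_1$. During the last $\eta^2T/2$ slots, $x^\circ$ walks along the axis with $\xi_t^\circ\le\delta_1$. Stopping it at the destination (2) changes its cost by $O(1)$, so the same bound holds. ∎

### Part (b)

Rounding both coordinates of $p_1$ finely would cost about $2b^\star$ bits. The main point is that only one coordinate needs high precision. Fix a small $\eta>0$ and let $\tau=\lceil(1-\eta^2)T\rceil$.

**Step 1: bounds on the multiplier.** In the free-end problem, set $n=T$.

In the fixed-end problem, set $n=T-\lfloor\delta_1\rfloor-1$. The straight trajectory $\bar x_t=(t(1-\delta_1/T),0)$ is strictly feasible. The KKT conditions therefore give (3), now with some terminal multiplier $p_{T+1}\in\mathbb R^2$. By convexity,
$$CT^3\ge J(\bar x)-J(x^\star)\ge2\sum_t\langle p_t,\Delta x_t^\star-\Delta\bar x_t\rangle\ge2\|p_1\|\,\delta_1/T.$$
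So $\|p_1\|\le CT^4$ in both problems.

By (6), $y_{t,1}\ge t+d$, and hence $z_{t,1}\ge d$. Moreover $p_{n+1,1}\ge0$. This is trivial with a free end. With a fixed end, its failure would make all of the last $T-n>\delta_1$ steps point backward, contradicting (2). Therefore
$$p_{t,1}\ge d(n+1-t)\qquad(t\le n). \tag{18}$$

Suppose first that $p_{n,1}\ge4dT$. Use $\rho_t=4dT$ and send $p_1$ to accuracy $e^{-\Lambda/3}$. This takes $2\Lambda/3+O(\log T)$ nats. Lemma 2 gives $\|\hat x_t-x_t^\star\|\le e^{-\Lambda/12}$ for $t\le n$, and we go to Step 4. One bit tells the user whether this case applies.

Otherwise $p_{1,1}\le CT$. This follows from (4) with a free end, and from $z_{t,1}\le D+\delta_1$ with a fixed end. We claim that
$$cT\le p_{t,1}\le CT,\qquad|p_{t,2}|\le CT^{5/6}\qquad(t\le\tau). \tag{19}$$
The bounds on $p_{t,1}$ follow from (18) and monotonicity.

For the last bound, note that the lost progress $\xi_t=t-x^\star_{t,1}$ is non-decreasing. With a fixed end, $\xi_\tau\le\delta_1$. With a free end, $(T+1-\tau)\xi_\tau^2\le J(x^\star)\le D^2T$. In both cases
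$$\sum_{t\le\tau}(\Delta x^\star_{t,2})^2\le2\xi_\tau\le C. \tag{20}$$
Similarly, $\sum_t(\Delta y_{t,2})^2\le2\delta$. By Cauchy–Schwarz, $|z_{t,2}|\le C\sqrt T$ for $t\le\tau$. So $p_{t,2}$ changes by at most $C\sqrt T$ per slot in this range.

Let $q=\min\{T,\max_{t\le\tau}|p_{t,2}|\}$. At least $cq/\sqrt T$ slots $t\le\tau$ have $|p_{t,2}|\ge q/2$. In each of them, $|\Delta x^\star_{t,2}|=|p_{t,2}|/\|p_t\|\ge cq/T$. Then (20) gives $q^3\le CT^{5/2}$, which proves (19).

**Step 2: absorbing an error in the first coordinate.** Set $\rho_t=(1-\eta)^2d(n+1-t)$ and $\Lambda'=\Lambda/(1-\eta)$. Then
$$\sum_{t=1}^n\rho_t^{-1/2}\le\Lambda',\qquad\sum_{t=\tau+1}^n\rho_t^{-1/2}\le\eta\Lambda'. \tag{21}$$
For $t\le\tau$ and $\|v\|\le1$, (18) gives $\|p_t+v\|\ge\rho_t$. The derivative of $p\mapsto p/\|p\|$ is $(I-uu^\top)/\|p\|$, where $u=p/\|p\|$. Hence, by (19),
$$P\Big(\frac{p_t+v}{\rho_t}\Big)-\Delta x_t^\star=\Big(0,\frac{v_2}{\|p_t\|}\Big)+G_t(v),\qquad\|G_t(v)\|\le CT^{-7/6}\|v\|,$$
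with $G_t$ continuous.

Consider a run $(\tilde x,\tilde p)$, and put $v_t=\tilde p_t-p_t$ and $v_0=v_1$. Then $\Delta v_{t+1}=\tilde x_t-x_t^\star$. As long as $\|v_t\|\le1$, the recursion of Algorithm 1 is equivalent to
$$\Delta^2v_{t+1}=\Big(0,\frac{v_{t,2}}{\|p_t\|}\Big)+G_t(v_t),\qquad1\le t\le\tau. \tag{22}$$

We claim that for every $|\alpha|\le e^{-2\eta\Lambda'}$, (22) has a solution with
$$v_0=v_1,\qquad v_{1,1}=\alpha,\qquad\|v_t\|\le2|\alpha|\,e^{T^{3/7}}\quad(t\le\tau+1). \tag{23}$$
The argument is of Lyapunov–Perron type. Put $\nu=T^{-8/7}$ and define weights by $\omega_0=\omega_1=1$ and $\Delta^2\omega_{t+1}=\nu\omega_t$. Explicitly,
$$\omega_t=\frac{\cosh(\gamma(t-\frac12))}{\cosh(\gamma/2)},\qquad2\cosh\gamma=2+\nu.$$
Since $\gamma\le\sqrt\nu$, we have $1\le\omega_t\le e^{T^{3/7}}$ for $t\le T$.

Let $\mathcal K$ be the compact convex set of sequences $(v_t)_{t=0}^{\tau+1}$ with $\|v_t\|\le2|\alpha|\omega_t$. For large $T$, all their entries have norm at most $1$. Map $v\in\mathcal K$ to the solution $v'$ of the linear problem
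$$\Delta^2v'_{t+1}=\Big(0,\frac{v'_{t,2}}{\|p_t\|}\Big)+G_t(v_t),\qquad v_0'=v_1',\quad v'_{1,1}=\alpha,\quad v'_{\tau+1,2}=0.$$
Its first coordinate is an initial value problem. Its second is a strictly diagonally dominant system. The map is therefore well defined and continuous.

The forcing term has norm at most $\Gamma\omega_t$, where $\Gamma=C|\alpha|T^{-7/6}$. Summing twice gives
$$|v'_{t,1}|\le|\alpha|+\Gamma(\omega_t-1)/\nu.$$
Let $Z=\max_t|v'_{t,2}|/\omega_t$. This maximum is attained at some $1\le t\le\tau$, where the equation gives
$$(2+1/\|p_t\|)\,Z\le(2+\nu)Z+\Gamma.$$
By (19), $1/\|p_t\|\ge2\nu$, so $Z\le\Gamma/\nu$.

As $\Gamma/\nu=C|\alpha|T^{-1/42}$, the map sends $\mathcal K$ into itself for large $T$. Brouwer's theorem gives a fixed point, which proves (23).

**Step 3: the message.** Choose $\alpha$ so that $p_{1,1}+\alpha$ is an integer multiple of $e^{-2\eta\Lambda'}$, and consider the run given by (23). Up to slot $\tau$, its distance from $x^\star$ is bounded by (23). After that slot, apply Lemma 2 with $s=\tau+1$, together with (21). This gives
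$$\|\tilde x_t-x_t^\star\|\le e^{-\eta\Lambda'+o(\sqrt T)}\qquad(t\le n).$$

The peer sends the first coordinate of $\tilde p_1$ exactly, and the second to accuracy $e^{-(1+\eta)\Lambda'}$. This takes $(1+3\eta)\Lambda'+O(\log T)$ nats. By Lemma 2 and (21), the user's run $\hat x$ stays within $e^{-\eta\Lambda'}$ of $\tilde x$.

**Step 4: conclusion.** In all cases, $\|\hat x_t-x_t^\star\|\le\lambda:=e^{-c\sqrt T}$ for $t\le n$, and $c>0$ may be decreased freely. With a free end, $n=T$ and (4) bounds the regret by $2\lambda DT+\lambda^2T$.

With a fixed end, the peer also sends the boundedly many waypoints $x^\star_{n+1},\dots,x^\star_{T-1}$ to accuracy $\lambda$. For small $c$ this takes at most $\eta\Lambda$ nats. Append these waypoints and the exact destination to $\hat x$. The resulting sequence has the correct endpoints, and its steps have length at most $1+2\lambda$.

The user computes $\hat x$ online and walks along
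$$x=(1-\kappa)\hat x+\kappa\bar x,\qquad\kappa=2\lambda T/\delta_1.$$
Its steps have length at most $1+2\lambda-\kappa\delta_1/T=1$, so it is feasible. It stays within $O(\lambda T^2)$ of $x^\star$, so its regret is $O(\lambda T^4)=e^{-\Omega(\sqrt T)}$.

The whole message has $(1+O(\eta))\Lambda+O(\log T)$ nats. For small $\eta$ and large $T$, this is at most $(1+\varepsilon)b^\star$ bits. ∎
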